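# A Theory of Pricing Discrete Private Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Much personal data is discrete: a diagnosis, a vote, a rating. Noisy linear queries on such data are usually priced against a buyer who only takes linear combinations of his answers, and who therefore makes no use of discreteness. We ask what changes when the buyer knows which databases are possible, while still knowing nothing about the noise beyond its mean and a bound on its variance.

If data items range over an infinite set, nothing changes. If the set is finite, the theory is different. We determine what the buyer can derive, up to a number of repeated purchases that is optimal in the worst case. We then characterize all arbitrage-free prices, up to a factor of 15 and an additive constant. Each grows at most logarithmically in the precision of the answer.

As a consequence, the Laplace mechanism cannot pay data owners in proportion to their privacy loss without creating arbitrage. We determine exactly which contracts can be honored, and show that one mechanism honors them all.

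## 1 Introduction

A market for private data sells accuracy. In the framework of Li, Li, Miklau and Suciu [13], a buyer names a linear query $q$ and a variance $v$. A market maker returns an unbiased answer with at most that variance, and passes part of the price to the data owners. Both the price and the owners' payments must resist *arbitrage*: no cheaper collection of answers should yield what an expensive answer promises.

Li et al. allow any function of the purchased answers when they define what is *answerable*, but develop their theory for linear functions. Separately, they fix a public domain for the data in order to measure privacy loss. Their examples include ratings from 0 to 5 and HIV status. The buyer knows this domain too, and we ask what it is worth to him. The answer has three parts.

**Domain and Answerability.** Over an infinite set of values, everything answerable is linearly answerable. Over a finite set, repeated purchases reduce the variance exponentially. Rounding does not achieve this, because its bias depends on the unknown noise, and an answer must be exactly unbiased. We give a matrix criterion that is necessary for answerability. On a domain of $N$ databases it is also sufficient once the purchases are repeated $O(\log N/\log\log N)$ times, and this order is optimal (Theorem 9).

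**Answerability and Price.** Assign to the query $(q,v)$ its *profile*: the numbers $\ln(1+(qx-qy)^2/v)$ for all pairs $x,y$ of possible databases. Every non-decreasing subadditive function of the profile is an arbitrage-free price. Our main theorem states that there are no others, up to an additive constant and a factor of 15 (Theorem 12). This factor is the same for all finite domains and cannot be lowered below 8. The semi-norm prices $\|q\|^2/v$ of [13] admit arbitrage, and we compute, with the exact leading constant, what a buyer really pays under them (Theorem 14).

**Price and Privacy Loss.** An owner's contract promises her $W(\varepsilon)$ for a privacy loss $\varepsilon$. On a finite domain, the Laplace mechanism can honor this contract if and only if $W(\varepsilon)=O(\log\varepsilon)$. This excludes the linear contracts from which the construction in [13] starts. Some mechanism can honor it if and only if $W(\varepsilon)=O(\varepsilon)$, and Student noise then does (Theorem 18).

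Section 2 gives the model, and Section 3 treats answerability and prices. Sections 4–6 apply the results to privacy loss, micro-payments and balanced frameworks. Section 7 discusses their scope, Section 8 reviews related work, and Section 9 concludes.

## 2 Basic Concepts

**The Data.** A public set $D\subseteq\mathbb R^n$, with at least two elements, contains the possible databases. The setting of [13] is $D=X^n$. When $D$ is finite we write $N=|D|$.

**The Queries.** A query is a pair $Q=(q,v)$ with $q\in\mathbb R^n$ and $0<v<\infty$. A mechanism *answers* $Q$ if, on every $x\in D$, its output has mean $qx$ and variance at most $v$. A *bundle* $S$ is a finite multiset of queries, possibly empty, which are answered independently. We write $S+S'$ for the union of two bundles and $kS$ for $k$ copies of $S$.

**Definition 1 (Answerability).** We write $S\vdash Q$ if there is a Borel function $f$ such that, whichever mechanisms answer the queries of $S$, applying $f$ to their outputs answers $Q$. For $x\in D$, we write $S\vdash_x Q$ if the same holds with the variance of $f$ bounded only at $x$. Its mean must still be correct on all of $D$.

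The first relation is the answerability of [13], with the range of the database made explicit. It is transitive, since derived answers can be fed into another derivation. The linear special case is *determinacy*, $S\to Q$. For $S=\{(q_j,v_j)\}_j$ it means that $q=\sum c_jq_j$ for some coefficients with $\sum c_j^2v_j\le v$.

**Definition 2 (Arbitrage-free).** A price function assigns a finite number $\pi(Q)\ge0$ to each query, and $\pi(S)$ denotes the total price of a bundle. It is *arbitrage-free* if $S\vdash Q$ implies $\pi(Q)\le\pi(S)$.

**Example 3.** Let $x\in\{0,1\}$ be a patient's HIV status, sold at the price $1/v$. This price is safe against linear buyers. Bob purchases three answers $Z_1,Z_2,Z_3$ of variance $w$ and computes
$$Z_1Z_2+Z_1Z_3+Z_2Z_3-2Z_1Z_2Z_3 .$$
Under any noise the mean is $3x^2-2x^3=x$, and the variance is at most $3w^2+4w^3$. For $w=0.01$, Bob pays 300 for an answer listed at about 3289.

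**Notation.** We normalize a bundle $S=\{(q_j,v_j)\}_{j\le m}$ by setting $a_j=q_j/\sqrt{v_j}$. The rescaled answers $Y_j$ then have mean $a_jx$ and variance at most 1. Let $A$ be the matrix with rows $a_j$.

A polynomial is *multi-affine* if it has degree at most one in each variable. We expand it around a database $x$ and define a norm:
$$p(u)=\sum_{J\subseteq[m]}c_J\prod_{j\in J}(u_j-a_jx),\qquad \|p\|_x^2=\sum_Jc_J^2 .$$
For independent $Y_j$ with means $a_jx$ and variances $\sigma_j^2$, these products are orthogonal, so
$$\mathbf E\,p(Y)=p(Ax),\qquad \mathbf E\,p(Y)^2=\sum_Jc_J^2\prod_{j\in J}\sigma_j^2 .\tag{1}$$

## 3 Pricing Queries

### 3.1 Answerability at One Database

For $x\in D$, define a matrix indexed by $y,z\in D$:
$$K_x^S(y,z)=\prod_j\bigl(1+a_j(y-x)\cdot a_j(z-x)\bigr).$$
We identify a query with the bundle containing it, and write $\preceq$ for the positive semidefinite order.

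**Proposition 4.** *Conditions 1 and 2 are equivalent. If $D$ is finite, they are equivalent to condition 3.*

1. $S\vdash_x(q,v)$.
2. *Some multi-affine $p$ satisfies $p(Ay)=qy$ for all $y\in D$, and $\|p-qx\|_x^2\le v$.*
3. $K_x^{(q,v)}\preceq K_x^S$.

*Proof.* $(2\Rightarrow1)$: This is Eq. (1).

$(1\Rightarrow2)$: Let $f$ witness condition 1, and let $p$ be the multi-affine polynomial that agrees with $f$ on the grid $\prod_j\{a_jx-1,a_jx+1\}$. Uniform noise $\pm1$ at $x$ gives $\|p-qx\|_x^2\le v$.

Fix $y\in D$. Let $\nu_j$ be the signed measure on $\{a_jx\pm1\}$ with total mass 1 and mean $a_jy$. Then $p(Ay)=\int f\,d(\nu_1\otimes\dots\otimes\nu_m)$.

Choose a finitely supported probability law $P_j$ with mean $a_jy$, variance below 1, and positive mass on both points $a_jx\pm1$. For instance, put small equal masses on these points and on their reflections in $a_jy$, and the remaining mass on $a_jy$. For small $\eta>0$, the measure $P_j'=(1-\eta)P_j+\eta\nu_j$ is also a probability law with mean $a_jy$ and variance below 1.

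Each $\nu_j$ is an affine combination of $P_j$ and $P_j'$. Hence $\bigotimes\nu_j$ is an affine combination of product laws that the market maker may use at $y$. Under each of them $f$ has mean $qy$, so $p(Ay)=qy$.

$(2\Leftrightarrow3)$: Let $\varphi(y)=\bigl(\prod_{j\in J}a_j(y-x)\bigr)_{J\ne\emptyset}$, so that $K_x^S(y,z)=1+\langle\varphi(y),\varphi(z)\rangle$. Condition 2 asks for a vector $c$ with $|c|^2\le v$ and $\langle c,\varphi(y)\rangle=q(y-x)$ on $D$. Such a vector exists if and only if
$$\Bigl(\sum_y\lambda_y\,q(y-x)\Bigr)^2\le v\,\Bigl|\sum_y\lambda_y\varphi(y)\Bigr|^2\quad\text{for all }\lambda\in\mathbb R^D,$$
which is condition 3. ∎

**Theorem 5.** *If $D=X^n$ with $X$ infinite, then $S\vdash Q$ if and only if $S\to Q$.*

*Proof.* Suppose $S\vdash Q$, fix $x\in D$, and take $p$ from Proposition 4. The polynomial $p(Ay)-qy$ vanishes on $X^n$, hence identically. Its linear terms at $x$ give $q=\sum_jc_{\{j\}}a_j$, and $\sum_jc_{\{j\}}^2\le v$. The converse is immediate. ∎

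Li et al. point to non-Gaussian noise as the reason why non-linear derivations may help. When one derivation must work for every noise, as in Definition 1, the deciding factor is the domain. **From now on $D$ is finite.**

### 3.2 Answerability at All Databases

**Definition 6 (Profile).** The *profile* of a bundle is the function
$$H_S(x,y)=\sum_j\ln\bigl(1+(a_j(y-x))^2\bigr),\qquad x,y\in D .$$

Profiles add when bundles are combined. Since $H_S(x,y)=\ln K_x^S(y,y)$, Proposition 4 gives
$$S\vdash Q\ \Longrightarrow\ H_Q\le H_S\ \text{ pointwise}.\tag{2}$$

Proposition 4 provides a different polynomial for each database, and the buyer does not know which one to use. But all of them are unbiased everywhere. He can therefore spend some answers on guessing the database, and evaluate the corresponding polynomial on fresh answers. A wrong guess adds variance and no bias. The next two lemmas bound the cost and the probability of a wrong guess, both in terms of the profile.

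**Lemma 7.** *Let $\bar Y$ be the average of three independent answer vectors for $S$ on the database $y$. For every multi-affine $p$ and every $x\in D$,*
$$\mathbf E\,p(\bar Y)^2\le e^{\frac32H_S(x,y)}\,\|p\|_x^2 .$$

*Proof.* By Eq. (1) at $y$, we may assume that each $\bar Y_j$ has variance exactly $1/3$. Put $\delta_j=a_j(y-x)$, and let $G_j$ be the matrix of second moments of $(1,\bar Y_j-a_jx)$. By Cauchy–Schwarz, its quadratic form satisfies
$$(\alpha+\beta\delta_j)^2+\tfrac13\beta^2\le\bigl(1+\tfrac32\delta_j^2\bigr)\bigl(\alpha^2+\tfrac23\beta^2\bigr)+\tfrac13\beta^2\le(1+\delta_j^2)^{3/2}(\alpha^2+\beta^2).$$
If $c$ is the coefficient vector of $p$ at $x$, then $\mathbf E\,p(\bar Y)^2=c^{\top}(\bigotimes_jG_j)c$. Operator norms multiply under tensor products, which proves the claim. ∎

The guess combines the quadratic $1+u+u^2/2$ used by Catoni [4] with Birgé's method of selecting an estimate from pairwise tests [2].

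**Lemma 8.** *There is a Borel function $\hat x$ of the answers to $S$, with values in $D$, such that on every database $y$, under all mechanisms and for all $t\ge0$,*
$$\Pr\bigl(H_S(\hat x,y)\ge t\bigr)\le Ne^{-t/8}.$$

*Proof.* For distinct $x,y\in D$, put $\delta_j=a_j(x-y)$. Define $\rho_j\ge1$ by $8\rho_j(\rho_j-1)=\delta_j^2$, and set $\lambda_j=\delta_j/(2\rho_j)$. Then
$$2+\lambda_j\delta_j=\rho_j(2+\lambda_j^2),\qquad \rho_j^8\ge1+8(\rho_j-1)+8(\rho_j-1)^2=1+\delta_j^2 .$$
Consider the statistic
$$E_{yx}=\prod_j\frac{1+\bigl(1+\lambda_j(Y_j-a_jy)\bigr)^2}{2+\lambda_j\delta_j},$$
and say that $x$ *beats* $y$ if $E_{yx}\ge1$. On the database $y$, its mean is at most $\prod_j\rho_j^{-1}\le e^{-H_S(x,y)/8}$. By Markov's inequality, this also bounds the probability that $x$ beats $y$.

Exchanging $x$ and $y$ negates $\delta_j$ and $\lambda_j$. The numbers $s=1+\lambda_j(Y_j-a_jy)$ and $s'=1-\lambda_j(Y_j-a_jx)$ have sum $2+\lambda_j\delta_j$, and $(1+s^2)(1+s'^2)\ge(s+s')^2$. Thus $E_{yx}E_{xy}\ge1$. Of any two databases, at least one beats the other.

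Let $R(x)$ be the largest $H_S(x,z)$ over all $z$ that beat $x$, or 0 if there is none. Let $\hat x$ minimize $R$, with ties broken in a fixed order. If $\hat x$ beats $y$, then $H_S(\hat x,y)\le R(y)$. If $y$ beats $\hat x$, then $H_S(\hat x,y)\le R(\hat x)\le R(y)$. For $t>0$, a union bound gives $\Pr(R(y)\ge t)\le Ne^{-t/8}$. The case $t=0$ is trivial. ∎

**Theorem 9.** *Let $N\ge3$. If $S\vdash Q$, then $K_x^Q\preceq K_x^S$ for all $x\in D$. Conversely, these inequalities imply $CS\vdash Q$ for some $C=O(\log N/\log\log N)$.*

*There are domains of every large size $N$ on which $C=\Omega(\log N/\log\log N)$ is necessary. On $\{0,1\}^n$, $C=\Omega(\sqrt n/\log n)$ is necessary.*

*Proof.* The first claim follows from Proposition 4. For the converse, let $p_x$ be the polynomial that Proposition 4 provides at $x$, and put
$$k=\lceil24\ln N/\ln\ln N\rceil,\qquad s=\lceil2\sqrt{\ln N}\rceil,\qquad h=\frac{8\ln N}{k}\le\tfrac13\ln\ln N .$$
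Let $y$ be the true database, and compute $\hat x$ from $kS$. Since $H_{kS}=kH_S$ and $k\ge24$, Lemma 8 gives $\Pr(H_S(\hat x,y)\ge h+t)\le e^{-3t}$ for $t\ge0$. Therefore
$$\mathbf E\,e^{\frac32H_S(\hat x,y)}\le2e^{3h/2}\le s .$$
Use $3s$ further copies of $S$ to evaluate $p_{\hat x}(\bar Y)$ independently $s$ times, and return the average. Given $\hat x$, its mean is $qy$. By Lemma 7, applied to $p_{\hat x}-q\hat x$, its conditional variance is at most $ve^{\frac32H_S(\hat x,y)}/s$. The result is thus unbiased with variance at most $v$, and we may take $C=k+3s$.

The lower bounds are proved in Appendix A. ∎

For pricing we want a factor that does not depend on the domain, and a criterion that uses only the profile. We get both by allowing the buyer one fixed extra purchase.

**Lemma 10.** *Suppose $g:D\to\mathbb R$ depends only on the linear forms $b_1x,\dots,b_rx$. For every $\eta>0$, there is a bundle of queries on these forms, and a multi-affine function of its answers, with mean $g(x)$ and variance at most $\eta$ on every $x\in D$.*

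*Proof.* Interpolate $g$ on $D$ by a polynomial in the forms. Buy a separate answer for each factor of each monomial. By Eq. (1), the mean is correct, and the variance tends to zero with the variances of the purchased answers. ∎

**Theorem 11.** *There is a bundle $B$, depending only on $D$, such that for all $S$ and $Q$,*
$$H_Q\le H_S\ \Longrightarrow\ 15S+B\vdash Q .$$

*Proof.* Let $B=B_1+B_2$. The bundle $B_1$ queries each coordinate accurately enough that $H_{B_1}(x,y)\ge8\ln(3N^2)$ for all $x\ne y$. By Lemma 10, we can choose $B_2$ to provide, for each $z\in D$, an estimator $\ell_z$ that on every database $y$ has mean $\mathbf 1[y=z]$ and standard deviation at most $1/(2N)$.

For $x\ne z$, put $\delta_j=a_j(z-x)$ and
$$T_{xz}(u)=\prod_j\frac{1+\delta_j(u_j-a_jx)}{1+\delta_j^2}.\tag{3}$$
Then $T_{xz}(Az)=1$ and $\|T_{xz}\|_x^2=e^{-H_S(x,z)}$. The hypothesis gives $(q(z-x))^2\|T_{xz}\|_x^2\le v$. From $3S+B_2$, form
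$$f_x=qx+\sum_{z\ne x}q(z-x)\,T_{xz}(\bar Y)\,\ell_z .$$

Let $y$ be the true database. Since $\bar Y$ is independent of the $\ell_z$, only the term $z=y$ can have a non-zero mean. Thus $\mathbf Ef_x=qy$ for every $x$. By Lemma 7 and the triangle inequality in $L^2$,
$$\bigl(\mathbf E(f_x-qx)^2\bigr)^{1/2}\le\sqrt v\,e^{\frac34H_S(x,y)}\bigl(\mathbf 1[x\ne y]+\tfrac12\bigr).$$
Hence $\operatorname{Var}f_y\le v/4$, and $\operatorname{Var}f_x\le\frac94ve^{\frac32H_S(x,y)}$ for $x\neq y$.

Compute $\hat x$ from the remaining bundle $12S+B_1$. For $x\ne y$, Lemma 8 gives
$$\Pr(\hat x=x)\le Ne^{-(12H_S(x,y)+H_{B_1}(x,y))/8}\le\frac{e^{-\frac32H_S(x,y)}}{3N}.$$
The guess is independent of the $f_x$. So $f_{\hat x}$ is unbiased, with variance at most $\frac v4+N\cdot\frac{9v}4\cdot\frac1{3N}=v$. ∎

### 3.3 Arbitrage-free Price Functions: Characterization

Regard a profile as a non-negative vector indexed by pairs of distinct databases. Call a finite, non-negative function $F$ on such vectors a *tariff* if it is non-decreasing and subadditive, with $F(0)=0$. We use the same word for functions of one variable.

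**Theorem 12.** *For every tariff $F$, the price $F(H_Q)$ is arbitrage-free. Conversely, for every arbitrage-free price $\pi$ there is a tariff $F$ such that, for all $Q$,*
$$F(H_Q)\le\pi(Q)\le15\,F(H_Q)+\pi(B),$$
*where $B$ is the fixed bundle of Theorem 11.*

*Proof.* If $\{Q_1,\dots,Q_m\}\vdash Q$, then Eq. (2) gives $F(H_Q)\le F(\sum_jH_{Q_j})\le\sum_jF(H_{Q_j})$.

Conversely, define $F(h)=\inf\{\pi(S):H_S\ge h\}$. This is finite, because sufficiently accurate coordinate queries dominate any $h$. It is non-decreasing, it vanishes at 0, and it is subadditive because profiles add. Taking $S=\{Q\}$ gives the left inequality. If $H_S\ge H_Q$, Theorem 11 gives $\pi(Q)\le15\pi(S)+\pi(B)$. Taking the infimum over $S$ gives the right inequality. ∎

**Corollary 13.** *Every arbitrage-free price satisfies $\pi(q,v)=O(\ln(1/v))$ as $v\to0$, for each fixed $q$.*

*Proof.* A tariff satisfies $F(h)\le\lceil\max h\rceil\,F(1,\dots,1)$. ∎

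### 3.4 What Semi-norm Prices Really Charge

Li et al. prove that the prices inversely proportional to $v$ that resist linear arbitrage are exactly those of the form $\pi(q,v)=\|q\|^2/v$, for a semi-norm $\|\cdot\|$. By Corollary 13, every non-zero price of this form admits arbitrage on a finite domain. To measure how much, let
$$\pi^*(Q)=\inf\{\pi(S):S\vdash Q\}.$$
By transitivity, $\pi^*$ is the largest arbitrage-free price below $\pi$. Define also
$$\tau(q)=\inf\Bigl\{\sum_j\|a_j\|^2:\ \sum_j(a_j(x-y))^2\ge1\ \text{ for all }x,y\in D\text{ with }qx\ne qy\Bigr\}.$$

**Theorem 14.** *For every semi-norm and every $q$,*
$$\lim_{v\to0}\frac{\pi^*(q,v)}{\ln(1/v)}=8\,\tau(q).$$

The proof is in Appendix B.

**Example 15.** Let $D=\{0,\dots,5\}^n$ or $\{0,1\}^n$, and let $q\neq0$. Pairs that differ by a unit vector force $\sum_ja_{ji}^2\ge1$ whenever $q_i\ne0$.

For the $L_2$ norm, the unit vectors in the support of $q$ are therefore optimal. The effective price is asymptotic to $8\,|\operatorname{supp}q|\ln(1/v)$, whatever the weights in $q$. For the $L_\infty$ norm, the $2^n$ sign vectors scaled by $2^{-n/2}$ are optimal. The effective price is then asymptotic to $8\ln(1/v)$ for every such query.

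Theorem 14 also shows that the factor 15 in Theorem 12 cannot be replaced by anything below 8, whatever the additive constant. On one bit, take the price $\pi^*$ obtained from $q^2/v$. A tariff with $F(H_Q)\le\pi^*(Q)$ satisfies $F(h)\le kF(h/k)\le k(e^{h/k}-1)$ for every $k$, so $F(h)\le h$. But $\pi^*(Q)/H_Q\to8$ as $v\to0$.

## 4 Privacy Loss

In Sections 4–6, let $D=X^n$ with $X$ finite, $0\in X$, and $\gamma=\max_{a\in X}|a|>0$. Let $x^{(i)}$ be $x$ with item $i$ set to zero. As in [13], the privacy loss of owner $i$ under a mechanism $\mathcal K$ is
$$\varepsilon_i=\sup_{x,\,E}\left|\ln\frac{\Pr(\mathcal K(x)\in E)}{\Pr(\mathcal K(x^{(i)})\in E)}\right| .$$
It is governed by a single entry of the profile,
$$h_i(Q)=\ln(1+\gamma^2q_i^2/v).$$

The *Student mechanism* returns $qx+\sqrt v\,T$, where $T$ has density proportional to $(1+t^2)^{-2}$. This $T$ has mean 0 and variance 1. Such noise is familiar in differential privacy [3, 8, 15], and we record the facts that we need.

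**Proposition 16.**

1. *Every mechanism that answers $Q$ has $\varepsilon_i\ge h_i$.*
2. *The Laplace mechanism has $\varepsilon_i=\sqrt{2(e^{h_i}-1)}$.*
3. *The Student mechanism has $\varepsilon_i=L(h_i)$, where $L(h)=2\operatorname{arcosh}\frac{1+e^h}2$. The function $L$ is a tariff.*

*Proof.* (1) Assume $\varepsilon_i<\infty$ and take $x$ with $|x_i|=\gamma$. Let $\Lambda\le e^{\varepsilon_i}$ be the likelihood ratio of $\mathcal K(x)$ to $\mathcal K(x^{(i)})$. Under the latter law, $\mathbf E\Lambda=1$ and
$$\gamma^2q_i^2=\operatorname{Cov}(\mathcal K,\Lambda)^2\le v(\mathbf E\Lambda^2-1)\le v(e^{\varepsilon_i}-1).$$

(2) The noise has scale $\sqrt{v/2}$, and the largest shift is $\gamma|q_i|$.

(3) The extreme values of $(1+(t+\delta)^2)/(1+t^2)$ are the eigenvalues of a positive $2\times2$ matrix with determinant 1 and trace $2+\delta^2$. Their logarithms are $\pm\operatorname{arcosh}(1+\delta^2/2)$. The largest shift has $\delta^2=e^{h_i}-1$, which gives the formula.

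Clearly $L$ is increasing and $L(0)=0$. Put $c=(1+e^h)/2$ and $c'=(1+e^{h'})/2$. Since $\sinh u\ge\cosh u-1$ for $u\ge0$,
$$\cosh\frac{L(h)+L(h')}2\ge cc'+(c-1)(c'-1)=\frac{1+e^{h+h'}}2 .$$
Hence $L$ is subadditive. ∎

By Theorem 12, the privacy loss of the Student mechanism is itself an arbitrage-free price.

## 5 Micro-Payments to Data Owners

Li et al. require the payment $\mu_i(Q)$ to owner $i$ to be arbitrage-free and *fair*, meaning that it vanishes when $q_i=0$. Fairness reduces the problem to one dimension. There the characterization needs no additive constant.

**Theorem 17.** *For every tariff $F$ of one variable, $F(h_i)$ is fair and arbitrage-free. Conversely, for every fair arbitrage-free $\mu_i$ there is such a tariff with*
$$F(h_i(Q))\le\mu_i(Q)\le C_X\,F(h_i(Q))\quad\text{for all }Q,$$
*where $C_X$ depends only on $X$.*

*Proof.* The first claim follows from Theorem 12. For the converse, rescale so that $\gamma=1$. Let $Q_h=(e_i,1/(e^h-1))$ and $m(h)=\mu_i(Q_h)$ for $h>0$, and put $m(0)=0$.

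The query $(q-q_ie_i,v)$ pays owner $i$ nothing. Two copies of it, together with two copies of either $(q,v)$ or $(q_ie_i,v)$, determine the other of these two queries. Hence $\mu_i(Q)$ is within a factor of 2 of $m(h_i(Q))$.

Define the tariff $F_0(h)=\inf\{\sum_jm(t_j):\sum_jt_j\ge h\}$. It satisfies $F_0\le m$. It remains to show that $m\le CF_0$ with $C$ depending only on $X$, since we can then take $F=F_0/2$. So let $S=\{Q_{t_j}\}_j$ with $\sum t_j\ge h>0$. We show that $CS\vdash Q_h$.

A weighted average of the answers to $S$ has precision (reciprocal variance) at least $\sum_j(e^{t_j}-1)\ge h$. If $h\le1$, then $e^h-1\le2h$, so $2S\to Q_h$.

Suppose $h>1$, and let $\Delta\le1$ be the smallest gap in $X$. For $s,t\ge0$ we have
$$\min(1,s)\ln(1+t)\le\ln(1+st)\le\max(1,s)\ln(1+t).$$
On pairs of distinct points of $X$, this gives $H_{Q_h}\le4h$ and $H_S\ge\Delta^2h$. Theorem 11, applied to the domain $X$, yields $15\lceil4/\Delta^2\rceil S+B\vdash Q_h$. Here $B$ is a bundle of queries on item $i$ that depends only on $X$. Since $S$ provides precision at least 1, a number of copies of $S$ depending only on $X$ supplies independent answers to all of $B$ by averaging. ∎

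## 6 Balanced Pricing Frameworks

A *contract* is a non-decreasing function $W_i$ with $W_i(0)=0$. Following [13], a framework is *balanced* if:

- $\pi$ and all the $\mu_i$ are arbitrage-free, and the $\mu_i$ are fair;
- $\pi\ge\sum_i\mu_i$, and $\mu_i\ge W_i(\varepsilon_i)$ for each $i$, on every query.

A mechanism *honors* the contracts $W_1,\dots,W_n$ if it has a balanced framework for them.

**Theorem 18.** *The following hold, with asymptotics as $\varepsilon\to\infty$.*

1. *Some mechanism honors the contracts if and only if $W_i(\varepsilon)=O(\varepsilon)$ for every $i$. In that case the Student mechanism does.*
2. *The Laplace mechanism honors them if and only if $W_i(\varepsilon)=O(\ln\varepsilon)$ for every $i$.*
3. *If the contracts are finite and subadditive on $[0,\infty)$, the Student mechanism honors them with no overpayment: $\mu_i=W_i(\varepsilon_i)$ and $\pi=\sum_i\mu_i$.*

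*Proof.* Let $w$ be non-decreasing with $w(0)=0$. A fair arbitrage-free payment $\mu_i\ge w(h_i)$ exists if and only if $w(h)=O(h)$ as $h\to\infty$. Necessity is Corollary 13. For sufficiency, use the tariff equal to $c(1+h)$ for $h>0$ and to 0 at 0, with $c$ large. Once the $\mu_i$ are chosen, $\pi=\sum_i\mu_i$ is arbitrage-free and covers them.

For (1), Proposition 16 shows that every mechanism needs $\mu_i\ge W_i(h_i)$. It also shows that $\mu_i\ge W_i(L(h_i))$ suffices for the Student mechanism, and $L(h)=O(h)$. For (2), take $w(h)=W_i(\sqrt{2(e^h-1)})$. For (3), $W_i\circ L$ is a tariff. ∎

**Example 19.** Consider the sum of ratings in $\{0,\dots,5\}$ from [13], and suppose each voter asks for $c\,\varepsilon_i$. With Laplace noise, no arbitrage-free schedule of finite payments meets this demand, however generous it is. With Student noise each voter can be paid exactly $c\,\varepsilon_i$. At $v=5000$ her loss is $0.14$, against $0.10$ with Laplace noise. At $v=0.01$ it is $15.6$, against $70.7$.

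## 7 Discussion

### 7.1 Buyers Who Know the Noise

Our attacks use only the advertised mean and variance, so they work against every mechanism. In the other direction, a buyer who knows that the noise is Student can save at most half of a tariff price.

To see this, put $U=1/(1+T^2)$, so that $\mathbf EU=3/4$ and $\mathbf EU^2=5/8$. The likelihood ratio for a shift by $\delta$ has second moment
$$\mathbf E\bigl(1+(2\delta T+\delta^2)U\bigr)^2=1+2\delta^2+\tfrac58\delta^4\le(1+\delta^2)^2 .$$
Second moments multiply over independent answers. If some function answers $Q$ from $S$ under this particular noise, the covariance argument of Proposition 16 gives $H_Q\le2H_S$. Hence $F(H_Q)\le2\sum_jF(H_{Q_j})$.

### 7.2 Limits of the Characterization

Theorem 12 is approximate, and its best factor lies between 8 and 15. Its additive constant depends on the domain and the price, so its converse says nothing about bounded prices. Theorems 9 and 17 have no additive term.

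Theorem 9 is tight as a function of $N$. On $\{0,1\}^n$ it leaves a gap between $\sqrt n/\log n$ and $n/\log n$.

Finally, our general estimators enumerate $D$. The impossibility results of Theorem 18 do not depend on this, since they need only queries on a single item.

## 8 Related Work

The model is that of Li, Li, Miklau and Suciu [13], who also introduced the synthesis of prices from non-decreasing subadditive functions. Koutris et al. [11] price exact queries using determinacy at a given instance, of which $\vdash_x$ is a noisy analogue.

The closest characterization is that of Deep and Koutris [7]. They show that arbitrage-free prices for exact queries are the monotone subadditive functions of the partition that a query induces on the possible databases. A profile is a graded version of that partition. The converse in Theorem 12 requires turning a comparison of profiles into an exactly unbiased answer under unknown noise.

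Lin and Kifer [14] study broader kinds of arbitrage for general queries, including randomized ones. Chen, Koutris and Kumar [6] characterize prices for models released with Gaussian noise. Wu et al. [16] unify query and model pricing through the Blackwell order. In these works the distribution of an answer is specified, whereas our buyer has only a variance guarantee. To our knowledge, arbitrage from that guarantee on a finite domain has not been studied.

Hammersley [9] showed that an integer normal mean can be estimated with exponentially small variance. The constant 8 in Theorem 14 is the Gaussian constant that appears there. Eq. (2) and Proposition 16(1) are forms of the Hammersley–Chapman–Robbins bound [5, 9], and the duality in Proposition 4 follows Barankin [1]. For an interval $X$, Theorem 5 also follows from the Cramér–Rao bound, and it is close to Hansen's form of the Gauss–Markov theorem [10]. Lei and Wooldridge [12] show that unbiasedness can force linearity even on finite parameter sets when errors may be dependent. Our constructions rely on the independence of separate purchases.

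Noise with polynomial tails was used by Nissim, Raskhodnikova and Smith [15], and Student noise by Bun and Steinke [3]. Finley et al. [8] use heavy tails to obtain a privacy loss logarithmic in a record's influence. Theorem 18 shows that, on finite domains, linear contracts require this growth rate.

## 9 Conclusions

The domain of the data determines which prices are consistent. Over an infinite set of values, linear determinacy captures everything that a variance guarantee lets the buyer derive. Over a finite set, prices are governed by the logarithmic profile of a query, and the linear theory can overstate what a buyer must pay by an unbounded factor. Balanced frameworks with linear contracts still exist, provided that the market maker changes his noise.

It remains open whether the factor in Theorem 12 can be lowered to 8, and whether about $\sqrt n$ repetitions suffice in Theorem 9 for Boolean data.

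## A Lower Bounds in Theorem 9

In both constructions, $q$ takes only the values 0 and 1, the target is $Q=(q,1/40)$, and $S$ contains the query $(q,k)$, whose answer we call $Z_0$. We show that $S\vdash_xQ$ for every $x$, while $kS\nvdash Q$.

For the second claim we give two priors, supported on $qx=0$ and on $qx=1$. If $kS\vdash Q$, Chebyshev's inequality yields a test between them with both errors at most $0.1$. The two laws of the answers would then be at total variation distance at least $0.8$.

Answer $(q,k)$ with Gaussian noise of variance $k$. Its $k$ copies contribute a distance below $0.4$, and under each prior they are independent of the other answers. Suppose that, under each prior, the other answers have $\chi^2$-divergence at most $1/25$ from a common reference law. Each of their two laws is then within $0.1$ of the reference. The total distance is below $0.6$, and so $kS\nvdash Q$.

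**One categorical attribute.** Let $D=\{e_1,\dots,e_N\}$, and let $q$ sum $\lfloor N/2\rfloor$ of the coordinates. Besides $(q,k)$, the bundle $S$ contains $(e_i,w)$ for every $i$, with answer $Z_i$ and $w=1/(40k)$. For $x=e_i$, the estimator
$$qx+(Z_0-qx)(1-Z_i)$$
is unbiased on $D$, and its variance at $x$ is at most $kw=1/40$.

Now answer $(e_i,w)$ as follows. If $x_i=1$, return 1. If $x_i=0$, return 1 with probability $w/(1+w)$, and $-w$ otherwise. The means are correct and the variances are at most $w$.

Take the uniform prior on each half of $D$. As reference, take the law in which every coordinate is treated as 0. Under it, the likelihood ratios of $e_1,\dots,e_N$ are independent, with mean 1 and second moment $(40k+1)^k$. Each divergence is therefore at most $(40k+1)^k/\lfloor N/2\rfloor$. This is below $1/25$ for $k=\lfloor\ln N/(2\ln\ln N)\rfloor$ and large $N$.

**Boolean data.** Let $r=\lfloor(n-1)/6\rfloor$. The query $q$ reads one bit $b$. Form $r$ groups of six other bits $(c_1,c_2,c_3,c_4,u,u')$. Each group has four *checks*,
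$$c_1+c_2+b,\qquad c_3+c_4-b,\qquad c_1+c_3-u,\qquad c_1+c_4-u',$$
and two *signals*, $c_1-c_2$ and $c_3-c_4$. A *class* consists of all databases with given values of all the checks.

Besides $(q,k)$, the bundle $S$ contains each signal with variance $\theta^{-2}$, where $(1+\theta^2)^r=80k$. By Lemma 10, we add enough queries on the checks to estimate the indicator of every class without bias and with variance at most $\eta$.

Fix $x$, and let $O$ be the set of databases in its class with the opposite value of $b$. Two members of $O$ have the same sums $c_1+c_2$ and $c_3+c_4$ in each group. If they differed in both signals of a group, one of $c_1+c_3$ and $c_1+c_4$ would differ by 2. The last two checks forbid this. Since any two members of $O$ agree in a signal, one of the two signals is constant on $O$. Its value differs from its value at $x$ by an odd integer, because $b$ has changed.

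Choose such a signal in each group, and form the product in Eq. (3) over these $r$ queries. This gives an estimator $T$ with mean 1 on $O$ and second moment at most $(1+\theta^2)^{-r}=1/(80k)$ at $x$. If $O$ is empty, take $T=0$. Let $\ell$ estimate the indicator of the class of $x$. Then
$$qx+(Z_0-qx)(1-\ell+\ell T)$$
is unbiased on $\{0,1\}^n$, because the last factor has mean 1 wherever $b\ne qx$. Its variance at $x$ is at most $k\bigl(\sqrt\eta+\sqrt{(1+\eta)/(80k)}\bigr)^2$, which is below $1/40$ for small $\eta$.

For the priors, treat the groups independently. Let $(c_1,\dots,c_4)$ be uniform on $\{e_1,e_2\}$ when $b=0$, and uniform on $\{e_3,e_4\}$ when $b=1$. Set $u=c_1+c_3$ and $u'=c_1+c_4$. All these databases lie in one class. In each group, one signal is a random sign and the other is 0.

Use Gaussian noise throughout. As reference, take the law with the same checks and all signals equal to 0. Each divergence equals
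$$\cosh(k\theta^2)^r-1\le e^{rk^2\theta^4/2}-1 .$$
For $k\le r$ we have $\theta^2=O((\ln r)/r)$. The divergence is thus below $1/25$ for $k=\lfloor c\sqrt r/\ln r\rfloor$, with a small absolute constant $c>0$ and $r$ large. ∎

## B Proof of Theorem 14

If $q$ is constant on $D$, both sides vanish. Otherwise, let $\Delta$ be the smallest gap between its values, and let $\Phi$ be the standard normal distribution function.

**Lower bound.** Suppose $S\vdash(q,v)$, and answer $S$ with Gaussian noise of the full permitted variance. If $qx\ne qy$, the derived answer gives a test between $x$ and $y$ with both errors at most $4v/\Delta^2$. The errors of any such test sum to at least $2\Phi(-|A(x-y)|/2)$. For small $v$ it follows that $|A(x-y)|\ge d_v$, where $\Phi(-d_v/2)=4v/\Delta^2$. The rows of $A/d_v$ are therefore feasible in the definition of $\tau(q)$, so $\pi(S)\ge d_v^2\,\tau(q)$. Finally, $d_v^2\sim8\ln(1/v)$.

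**Upper bound.** Fix a matrix $A$ whose rows are feasible for $\tau(q)$, and let $t\ge1$. The constants below may depend on $A$, $D$ and $q$, but not on $t$. We first build an estimator for Gaussian noise, and then remove its dependence on the noise.

Let $Z\sim\mathcal N(Ay,I/t)$, and estimate $qy$ by $qx$, where $Ax$ is a point of $AD$ nearest to $Z$. By feasibility, this is wrong with probability at most $Ne^{-t/8}$. Its mean squared error is thus $O(e^{-t/8})$. Polynomials are dense in $L^2$ of a finite mixture of Gaussians, since such a mixture has exponential moments. Hence some polynomial $P$ has mean squared error $O(e^{-t/8})$ at every $y\in D$.

Let $g(u)$ be the mean of $P$ under $\mathcal N(u,I/t)$. It is a polynomial, and by the Hermite expansion the variance of $P$ under this law is
$$V_t(g,u)=\sum_{\alpha\ne0}\frac{(\partial^\alpha g(u))^2}{\alpha!\,t^{|\alpha|}} .$$
The bias $g(Ay)-qy$ is $O(e^{-t/16})$, and by feasibility it depends only on $Ay$. Subtract it from $g$ using fixed interpolation polynomials for the finite set $AD$. The quantity $\sqrt{V_t(\cdot,u)}$ is a semi-norm and is non-increasing in $t$. So the corrected polynomial, still called $g$, satisfies
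$$g(Ay)=qy,\qquad V_t(g,Ay)=O(e^{-t/8})\qquad\text{for all }y\in D .$$

Now take $k\ge\deg g$, and buy $k$ copies of each query $(a_j,k/t)$. The total price is $t\sum_j\|a_j\|^2$, for every $k$. In each monomial of $g$, replace $u_j^s$ by the average of all products of $s$ distinct answers to the $j$-th query.

The resulting function is multi-affine, so it has mean $g(Ay)=qy$ under any noise. By the binomial theorem, the replacement commutes with translation of the variables. Expanding around $Ay$ and using Eq. (1), the variance is at most
$$\sum_{\alpha\ne0}\Bigl(\frac{\partial^\alpha g(Ay)}{\alpha!}\Bigr)^2\prod_j\frac{(k/t)^{\alpha_j}}{\binom k{\alpha_j}} .$$
This finite sum tends to $V_t(g,Ay)$ as $k\to\infty$. Hence, for some constant $C$ and all $t\ge1$,
$$\pi^*(q,Ce^{-t/8})\le t\sum_j\|a_j\|^2 .$$
Set $t=8\ln(C/v)$, let $v\to0$, and take the infimum over $A$. ∎
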